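# Unique Factorization of Credal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured credal learning attributes uncertainty to covariate shift and label ambiguity by building a credal set from given environments and labelers. We ask whether this attribution belongs to the credal set or to the modeler. We prove that every finitely generated credal set of mutually absolutely continuous distributions has a unique factorization into *prime sources of uncertainty*. Every structured representation of the set, for any choice of features, is a grouping of these primes, and we determine exactly which groupings occur. The sample space is arbitrary, and no smoothness, genericity or faithfulness is assumed. The primes can be computed in polynomial time from an unindexed list of the extreme distributions. For continuous families, we prove that every compact credal set of such distributions has a canonical countable factorization refining all of its structured representations.

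## 1 Introduction

Credal learning theory bounds the cost of distribution shift by the total variation diameter of a convex set of distributions (Caprio et al., 2024). Venkatesh, Hüllermeier, Bischl and Rezaei (2026) make this bound interpretable. They generate the set from all pairs of an environment and a labeler, and they control its diameter by a covariate term and a labeling term.

Their construction takes the environments, the labelers and the covariate as inputs. A second analyst might describe the same set through a learned feature, through label shift, or through a network of latent mechanisms. If these descriptions could be unrelated, then attributing uncertainty to a source would be a modeling convention, and it would make little sense to try to discover sources from data. Venkatesh et al. name the need to specify the components, and their finiteness, as the limitations of the framework.

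We show that sources of uncertainty are intrinsic. Two descriptions of the same credal set can differ only in how they group a fixed collection of factors.

Our contributions are: (i) We prove a unique prime factorization theorem for finite families of positive densities (Theorem 4.2). (ii) We classify the structured representations of a finitely generated credal set over all features. With $N$ vertices there are at most $N$ ways to divide the uncertainty between environments and labelers (Theorem 4.3). (iii) For continuous families, we prove that any two representations commute, and we construct a canonical countable factorization (Theorems 5.1 and 5.2). (iv) We compute the primes in polynomial time and give a finite-sample recovery guarantee (Section 6).

## 2 Related work

**Credal sets and cuts.** Structured credal sets are two-node credal networks (Cozman, 2000) in which each conditional kernel is chosen as a whole. A statistic whose marginal and conditional laws vary freely is a *cut* (Barndorff-Nielsen, 1978). Several simultaneous cuts appear in the strong meta Markov models of Dawid and Lauritzen (1993), and in Bayesian form in Geiger and Heckerman (1997). Rectangularity (Epstein and Schneider, 2003) is a related property, and Ellis (2018) shows that dynamic consistency for several players at once severely restricts ambiguity. These works consider prescribed variables or partitions. We describe all cuts of a family together.

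**Identifiability from changing mechanisms.** Mechanism changes can orient causal graphs on observed variables (Tian and Pearl, 2001; Perry et al., 2022; Guo et al., 2023; Montagna and Locatello, 2026). They can also identify latent variables under smooth mixing (von Kügelgen et al., 2023; Ng et al., 2026). These results use faithfulness, genericity or sufficient variability. We need none of these, and we start without variables. In exchange, we use all combinations of mechanisms, as the structured credal model provides.

**Factorization of sets.** Sumset factorization is not unique, since
$$\{0,1\}+\{0,2,4\}=\{0,1,2\}+\{0,3\},$$
and recognizing sumsets is NP-complete (Abboud et al., 2025). Convex bodies decompose uniquely when the summands lie in complementary subspaces (see Schneider, 2014), but that condition can fail here (Section 7).

Our proofs borrow several tools. Edge weights that close up around 2-faces come from the theory of Minkowski summands (Shephard, 1963). Linking opposite edges of squares comes from Cartesian graph factorization (Sabidussi, 1960; Feder, 1992). Product decompositions of finite tables are treated by Olteanu et al. (2008). Alternating conditional expectations were used to intersect sufficient σ-algebras by Burkholder (1961).

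## 3 Feature-Free Credal Framework

### 3.1 Preliminary: Structured Credal Sets

**Notation.** Fix a probability space $(\Omega,\mathcal F,\lambda)$. Functions are identified almost everywhere, and all sub-σ-algebras contain the null sets. Let $\mathcal D$ be the set of probability measures equivalent to $\lambda$, with the total variation metric $d_{\rm TV}$. A measure $P$ has density $p$, and $p_{\mathcal A}=\mathbb E_\lambda[p\mid\mathcal A]$ is the density of its marginal on $\mathcal A$. We think of a sub-σ-algebra $\mathcal A$ as a feature.

A credal set is *regular* if it is a nonempty, convex, compact subset of $\mathcal D$. It is *finitely generated* if it is the convex hull of finitely many members of $\mathcal D$. Such a set is regular.

**Definition 3.1 (Structured Representation).** A regular credal set $\mathcal P$ is *structured along* $\mathcal A$ if
$$\mathcal P=\overline{\operatorname{Conv}}\{ek:\ e\in\mathcal E,\ k\in\mathcal L\}.$$
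Here the *environments* $e\in\mathcal E$ are positive $\mathcal A$-measurable densities, and the *labelers* $k\in\mathcal L$ are positive functions with $\mathbb E_\lambda[k\mid\mathcal A]=1$. The component diameters are
$$\eta_X=\sup_{e,e'}d_{\rm TV}(e,e'),\qquad \eta^*_{Y|X}=\sup_{e,k,k'}d_{\rm TV}(ek,ek').$$

Taking $\Omega=\mathcal X\times\mathcal Y$, $\mathcal A=\sigma(X)$ and finite families gives the construction of Venkatesh et al. (2026) with positive densities. Their diameter bound implies
$$\max\{\eta_X,\eta^*_{Y|X}\}\le\operatorname{diam}_{\rm TV}(\mathcal P)\le\eta_X+\eta^*_{Y|X}.$$

### 3.2 Cuts

**Definition 3.2 (Recombination).** For $P,Q\in\mathcal D$, let $Q\triangleright_{\mathcal A}P$ have density $q_{\mathcal A}\,p/p_{\mathcal A}$. It combines the marginal of $Q$ with the conditional of $P$. We call $\mathcal A$ a *cut* of $S\subseteq\mathcal D$ if $S$ is closed under $\triangleright_{\mathcal A}$.

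A convex hull is usually not closed under recombination, but its extreme points retain the structure. Write $S(\mathcal P)$ for the closure of the set of extreme points of $\mathcal P$.

**Lemma 3.3 (Extremal Reduction).** Let $\mathcal P$ be regular.

(i) $\mathcal P$ is structured along $\mathcal A$ if and only if $\mathcal A$ is a cut of $S(\mathcal P)$.

(ii) If $\mathcal P$ is finitely generated, every representation along $\mathcal A$ has the same component diameters as the one formed by the marginals and conditionals of $S(\mathcal P)$.

Given a family $S$, we fix $P_0\in S$, write $\mathbb E_0$ for its expectation, and work with the likelihood ratios
$$\mathcal R=\{dP/dP_0:\ P\in S\}.$$

## 4 Theoretical Analysis: Prime Sources of Uncertainty

Proofs for this section and the previous one are in Appendix A.

### 4.1 Unique Factorization

**Definition 4.1 (Sources and Primes).** A *source* is a set of positive measurable functions that contains the constant $1$ and at least one other function. The product of two sets of functions is $AB=\{ab:a\in A,\ b\in B\}$. A source is *prime* if it is not a product of two sources.

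This definition refers to no feature or variable.

**Theorem 4.2 (Unique Prime Factorization).** Let $S\subseteq\mathcal D$ have $N$ members, where $2\le N<\infty$.

(i) There are primes $\mathcal R_1,\dots,\mathcal R_m$, unique up to order, such that $\mathcal R=\mathcal R_1\cdots\mathcal R_m$.

(ii) Each $r\in\mathcal R$ has exactly one expression $r=r_1\cdots r_m$ with $r_s\in\mathcal R_s$. In particular, $m\le\log_2N$.

(iii) Put $\mathcal R_I=\prod_{s\in I}\mathcal R_s$, with $\mathcal R_\emptyset=\{1\}$. If $\mathcal R=AB$ and $1\in A\cap B$, then $A=\mathcal R_I$ and $B=\mathcal R_{I^c}$ for some $I\subseteq[m]$.

**Interpretation.** An unindexed family of distributions carries a canonical grid, with one axis for each prime. The base point does not affect this grid: replacing $P_0$ by $rP_0$ replaces $\mathcal R_s$ by $\mathcal R_s/r_s$.

Uniqueness comes from normalization. Because densities integrate to one, their logarithms are the vertices of a polytope. We show that the two-dimensional faces of this polytope give coordinates that every factorization must respect.

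### 4.2 All Structured Representations

Let $\mathcal P$ be finitely generated with at least two vertices, and apply Theorem 4.2 to $S(\mathcal P)$. For $I\subseteq[m]$, let $\mathcal A_I=\sigma(\mathcal R_I)$. Let $\eta_I$ be the largest distance between two vertices that agree in all primes outside $I$. Call $I$ *admissible* if varying the primes outside $I$ never changes the joint law of the functions in $\mathcal R_I$.

**Theorem 4.3 (Classification of Representations).**

(i) $\mathcal P$ is structured along $\mathcal A$ if and only if there is $I\subseteq[m]$ such that
$$\mathcal A_I\subseteq\mathcal A\qquad\text{and}\qquad\mathbb E_0[b\mid\mathcal A]=1\quad\text{for all }b\in\mathcal R_{I^c}.\tag{1}$$
In that case $\mathbb E_0[r\mid\mathcal A]=\prod_{s\in I}r_s$ for every $r\in\mathcal R$.

(ii) A set $I$ satisfies (1) for some $\mathcal A$ exactly when it is admissible, and then $\mathcal A_I$ is the smallest such feature. Admissible sets are closed under intersection.

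(iii) Every representation along a feature satisfying (1) has $\eta_X=\eta_I$ and $\eta^*_{Y|X}=\eta_{I^c}$.

**Interpretation.** There may be uncountably many candidate features, but they produce at most $2^m\le N$ attributions. No feature can assign part of a prime to the environments and the rest to the labelers. Each attribution also comes with a minimal covariate, which is determined by the credal set.

The same holds for networks of any depth. Let $Z_1,\dots,Z_d$ be any variables generating $\mathcal F$, and put $\mathcal G_v=\sigma(Z_1,\dots,Z_v)$. A *credal network* in this topological order is a representation $\mathcal P=\overline{\operatorname{Conv}}\{k_1\cdots k_d\}$. Each $k_v$ ranges freely over a set of positive $\mathcal G_v$-measurable functions with $\mathbb E_\lambda[k_v\mid\mathcal G_{v-1}]=1$.

Say that prime $s$ *influences* prime $t\ne s$ if two vertices differing only in $s$ give different joint laws to the functions in $\mathcal R_t$.

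**Corollary 4.4 (Latent Networks).** Every credal network for $\mathcal P$, on any variables, assigns each prime to exactly one node. At every vertex, the conditional likelihood ratio of a node given its predecessors is the product of the factors assigned to it. If $s$ influences $t$, no network assigns $s$ to a later node than $t$.

## 5 The Continuous Regime

For infinite families there is no polytope, and normalization alone does not suffice. The family $\{N(\theta,I_2):\theta\in\mathbb R^2\}$ has a cut along every linear functional, and these cuts have no common refinement. We show that such a failure forces some non-null event to have lower probability zero. Proofs are in Appendix B.

**Theorem 5.1 (Cuts Commute).** Let $S\subseteq\mathcal D$ satisfy
$$\inf_{P\in S}P(F)>0\quad\text{whenever }\lambda(F)>0.\tag{2}$$
If $\mathcal A$ and $\mathcal B$ are cuts of $S$, then so is $\mathcal A\cap\mathcal B$, and for all $P,Q\in S$,
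$$(Q\triangleright_{\mathcal A}P)\triangleright_{\mathcal B}P=Q\triangleright_{\mathcal A\cap\mathcal B}P.\tag{3}$$

**Interpretation.** An environment shift in one representation reaches the feature of another only through the information that the two features share.

Condition (2) holds for every compact $S\subseteq\mathcal D$, because the infimum is attained. Compactness also lets us refine all cuts simultaneously.

**Theorem 5.2 (Canonical Factorization).** Let $S\subseteq\mathcal D$ be compact, for example $S=S(\mathcal P)$ with $\mathcal P$ regular. There is a unique, at most countable collection of sources $(\mathcal R_s)$ with the following properties.

(i) For every choice of $r_s\in\mathcal R_s$, the product $\prod_sr_s$ converges unconditionally in $L^1(P_0)$. This gives a bijection from the set of choices onto $\mathcal R$.

(ii) Every cut $\mathcal A$ has an index set $I(\mathcal A)$ such that, for all choices,
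$$\mathbb E_0\Big[\prod_sr_s\,\Big|\,\mathcal A\Big]=\prod_{s\in I(\mathcal A)}r_s.$$

(iii) For any two distinct indices, some $I(\mathcal A)$ contains exactly one of them.

**Interpretation.** By Lemma 3.3, every structured representation of a regular credal set is a grouping of one fixed list of sources. When $S$ is finite, these sources are obtained by multiplying together the primes that no cut separates.

## 6 Computation

Call an identity $pq=p'q'$ among four members of $S$ a *rectangle*. Proofs for this section are in Appendix C.

**Theorem 6.1 (Polynomial-Time Factorization).** Given the list of rectangles of a family $S\subseteq\mathcal D$ with $N$ members, its primes can be computed deterministically in time polynomial in $N$.

If $\Omega$ is finite and $\mathcal P$ is given by positive rational generators, then its primes, admissible sets and minimal features can all be computed in time polynomial in the input size.

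The rectangles can also be learned. Define
$$\rho(P,Q,P',Q')=\int\big|\sqrt{pq}-\sqrt{p'q'}\big|\,d\lambda,$$
and let $\gamma>0$ be a known lower bound on its nonzero values on $S^4$.

**Proposition 6.2 (Finite-Sample Recovery).** Suppose each $P\in S$ has a density estimate $\hat p$ with $\|\sqrt{\hat p}-\sqrt p\|_2<\gamma/8$. Then thresholding the estimated $\rho$ at $\gamma/2$ recovers the rectangles, and hence the prime grid, exactly. For finite $\Omega$, empirical distributions from $n$ independent samples per member succeed with probability at least
$$1-N(n+1)^{|\Omega|}e^{-n\gamma^2/64}.$$

## 7 Synthetic Examples

**Gaussian environments and sigmoid labelers.** We analyze a family of the kind used in the experiments of Venkatesh et al. Take finitely many environments $N(\mu,1)$ and binary labelers with $\mathbb P(Y=0\mid x)=(1+e^{x-\theta})^{-1}$, at least two of each. The Gaussian densities are linearly independent, and so are the sigmoids. Hence every pair is a vertex.

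A source that is not prime contains a rectangle with four distinct members. Among the environments, a rectangle forces two pairs of means to have equal sums and equal sums of squares, so the pairs coincide. Among the labelers, it forces
$$(1+te^{-\theta_1})(1+te^{-\theta_2})=(1+te^{-\theta_3})(1+te^{-\theta_4})\quad\text{for all }t>0,$$
and again the pairs coincide. There are therefore exactly two primes.

The sign of a nonzero labeler log-ratio reveals $Y$, whose law depends on $\mu$. So the labeler prime alone is not admissible. The only nontrivial attribution is the original one, and its minimal feature is $\sigma(X)$. Even after an unknown bimeasurable scrambling of $(X,Y)$, the credal set identifies the covariate up to recoding.

**Factors need not span complementary subspaces.** Take binary labelers with success probabilities $1/2$, $t(x)$ and $1-t(x)$. The two log-ratios relative to the first sum to $\log\big(4t(x)(1-t(x))\big)$. This depends only on $x$, so it can also lie in the span of the environment log-ratios.

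**Equivalence cannot be dropped.** Let $S$ consist of $N_XN_Y$ point masses. Any arrangement of the points in an $N_X\times N_Y$ array gives a structured representation, with the row as covariate and the column as label.

## 8 Conclusion

A regular credal set determines its own sources of uncertainty. In the finitely generated case, it has a unique and efficiently computable prime factorization, and these primes account for every possible attribution. For continuous families, a canonical countable factorization plays the same role.

## 9 Limitations and Future Work

Mutual absolute continuity excludes disagreeing deterministic labelers, for which uniqueness can fail. The recovery procedure needs every member of the family and a gap $\gamma$, and we do not treat incomplete grids.

Theorem 5.2 covers all factorizations induced by features, while Theorem 4.2 covers arbitrary multiplicative factorizations. We have not proved the stronger statement for infinite compact families, and we leave it open.

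## A Proofs for Sections 3 and 4

### A.1 Lemma 3.3

By Scheffé's lemma, convergence in $\mathcal D$ is equivalent to convergence of densities in probability. Conditional expectation is continuous in $L^1$, so recombination is jointly continuous. Hence a cut of a family is also a cut of its closure in $\mathcal D$.

We use three standard facts about a compact convex subset of a Banach space (Phelps, 2001, Chapter 1).

- It is the closed convex hull of its extreme points.
- If it is the closed convex hull of a compact set $G$, then $G$ contains its extreme points, and each of its points is the barycenter of a probability measure on $G$.
- The only probability measure on it whose barycenter is a given extreme point is the point mass there.

**(i)** If $\mathcal A$ is a cut of $S(\mathcal P)$, the marginals and conditionals of $S(\mathcal P)$ give a representation.

Conversely, take a representation, and let $G\subseteq\mathcal P$ be the closure of its generators. Then $\mathcal A$ is a cut of $G$. We first note:

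(†) *If $Q$ is extreme and a probability measure $\pi$ on $G$ has a barycenter with marginal $q_{\mathcal A}$, then $u_{\mathcal A}=q_{\mathcal A}$ for $\pi$-almost every $U$.*

Indeed, the continuous affine map $U\mapsto U\triangleright_{\mathcal A}Q$ sends $G$ into $G$ and sends the barycenter to $Q$. The image of $\pi$ is therefore the point mass at $Q$.

Now let $P,Q$ be extreme, put $W=Q\triangleright_{\mathcal A}P\in G$, and let $\pi$ on $G$ have barycenter $W$. By (†), for almost every $U$ the member $P\triangleright_{\mathcal A}U$ of $G$ has density $(p_{\mathcal A}/q_{\mathcal A})u$. These densities average to $(p_{\mathcal A}/q_{\mathcal A})w=p$. Since $P$ is extreme, almost all of them equal $p$, so $U=W$ almost surely.

Thus $W$ has only one representing measure on $G$, the point mass, and so it is extreme. Hence $\mathcal A$ is a cut of the extreme points and of their closure.

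**(ii)** Each environment is a convex combination of vertex marginals. For a labeler $k$ and a vertex $Q$, write $q_{\mathcal A}k\in G$ as a convex combination of vertices. By (†), all vertices used have marginal $q_{\mathcal A}$. So $k$ is a convex combination of vertex conditionals.

The distance $d_{\rm TV}(e,e')$ is convex, and $d_{\rm TV}(ek,ek')$ is linear in $e$ and convex in $(k,k')$. Thus neither component diameter exceeds its value on the vertices. The reverse inequalities follow from $S(\mathcal P)\subseteq G$ and continuity. ∎

### A.2 Theorem 4.2

Let $V=\{\log r:r\in\mathcal R\}$ and $K=\operatorname{Conv}V$. These lie in a finite-dimensional space of measurable functions, and $0\in V$. A *splitting* is a pair of sets $(A,B)$ with $0\in A\cap B$ and $V=A+B$. Both parts are then subsets of $V$.

**Step 1: Every point of $V$ is a vertex of $K$.** Suppose $\log r=\sum_jt_j\log r^j$ is a convex combination with positive weights, where $r,r^j\in\mathcal R$. The AM–GM inequality gives $r\le\sum_jt_jr^j$. Both sides have expectation one under $P_0$, so equality holds almost everywhere. This forces $r^j=r$ for all $j$.

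**Step 2: Geometry of a splitting.** Fix a splitting $(A,B)$.

*(a) Each $x\in V$ has a unique expression $a(x)+b(x)$.* If $x=a+b=a'+b'$ with $b\ne b'$, then $x$ is the midpoint of the distinct points $a+b'$ and $a'+b$ of $V$. This contradicts Step 1. In particular, $A\cap B=\{0\}$ and $|V|=|A||B|$.

For a linear functional $\ell$, let $A_\ell$ and $B_\ell$ be its sets of maximizers on $A$ and $B$. The face of $K$ maximizing $\ell$ has vertex set $A_\ell+B_\ell$, so it has exactly $|A_\ell||B_\ell|$ vertices. An edge has two vertices. It is therefore either an *$A$-edge*, on which $b$ is constant, or a *$B$-edge*, on which $a$ is constant.

*(b) Each 2-face either has all edges of one type, or is a parallelogram whose opposite edges have the same type.* The first case holds if $A_\ell$ or $B_\ell$ is a singleton. Otherwise both have at least two points. A planar Minkowski sum has at most as many vertices as its two summands together, so
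$$|A_\ell||B_\ell|\le|A_\ell|+|B_\ell|.$$
Both sizes must then be two, which gives the second case.

*(c) Two vertices with the same $A$-component are joined by a path of $B$-edges, and symmetrically.* Choose $\ell_0,\ell_1$ in the open normal cones of $a+b$ and $a+b'$. After a small perturbation, the segment from $\ell_0$ to $\ell_1$ avoids the normal cones of all faces of dimension at least two. This is possible because there are finitely many such cones, each of codimension at least two.

The maximizing faces along the segment then form an edge path from $a+b$ to $a+b'$. Both $\ell_0$ and $\ell_1$ have $a$ as their unique maximizer on $A$, so every functional on the segment does too. The path therefore consists of $B$-edges.

**Step 3: Coordinates that do not depend on a splitting.** Call two edges *linked* if they lie in a common 2-face, unless that face is a parallelogram in which they are adjacent. Let $C$ be the set of classes of the equivalence relation generated by linking.

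Fix $c\in C$. Around any 2-face, the oriented edge vectors of class $c$ sum to zero. In a parallelogram, they cancel in opposite pairs. In any other 2-face, either all edges or none belong to $c$.

The faces of $K$ form a contractible cell complex, so every closed edge path is, as a chain, an integer combination of boundaries of 2-faces. We may therefore define
$$x_c=\text{the sum of the class-}c\text{ steps along any edge path from }0\text{ to }x.$$
Then $x=\sum_cx_c$. Thus $x\mapsto(x_c)_{c\in C}$ is a bijection from $V$ onto a table $\mathcal T$ with columns $C$.

For $J\subseteq C$, let $\mathcal T_J$ be the projection onto the columns in $J$. Call $J$ *free* if $\mathcal T=\mathcal T_J\times\mathcal T_{C\setminus J}$. Free sets are closed under complements. They are also closed under intersections: copy the $J$-columns of $x$ into $y$, and then copy the $J'$-columns of the result into $y$. The outcome agrees with $x$ on $J\cap J'$ and with $y$ elsewhere.

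The free sets thus form a Boolean algebra. Let $C_1,\dots,C_m$ be its atoms, so that $\mathcal T=\prod_s\mathcal T_{C_s}$. Put
$$V_J=\Big\{\sum_{c\in J}x_c:\ x\in V\Big\}.$$
For free $J$, we have $V_J=\sum_{C_s\subseteq J}V_{C_s}$.

**Step 4: The splittings are exactly the pairs $(V_J,V_{C\setminus J})$ with $J$ free.** A free set clearly gives a splitting.

Conversely, take a splitting $(A,B)$. By Step 2(b), all edges in a class have the same type. Let $J$ be the set of classes of $A$-edges. Summing along a path from $0$ gives
$$a(x)=\sum_{c\in J}x_c,\qquad b(x)=\sum_{c\notin J}x_c.$$
Hence $A=V_J$ and $B=V_{C\setminus J}$.

By Step 2(c), the coordinates $(x_c)_{c\in J}$ depend only on $a(x)$, and the remaining coordinates depend only on $b(x)$. For $x,y\in V$, the vertex $a(x)+b(y)$ therefore agrees with $x$ on $J$ and with $y$ elsewhere. So $J$ is free.

**Step 5: Primes.** Let $\mathcal R_s=\exp V_{C_s}$. This set is not $\{1\}$, because the endpoints of an edge whose class lies in $C_s$ have different $C_s$-sums. Step 3 gives $\mathcal R=\mathcal R_1\cdots\mathcal R_m$. Step 2(a) gives (ii), and Step 4 gives (iii).

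Suppose $\mathcal R_s=AB$ for sources $A$ and $B$. Each is a factor of $\mathcal R$, so by (iii) each equals some $\mathcal R_I$ with $I\neq\emptyset$. Each is contained in $\mathcal R_s$, and distinct $\mathcal R_t$ meet only in $1$. Hence $A=B=\mathcal R_s$. But Step 2(a) forces $A\cap B=\{1\}$, a contradiction. So $\mathcal R_s$ is prime.

In any other prime factorization, each factor is some $\mathcal R_I$ by (iii), and primality gives $|I|=1$. No index is repeated, by Step 2(a). No index is missing, because the sizes of the factors multiply to $N$. This proves (i). ∎

### A.3 Theorem 4.3 and Corollary 4.4

Write $r_I=\prod_{s\in I}r_s$.

**(i)** By Lemma 3.3, it suffices to characterize the cuts. If $\mathcal A$ is a cut, then $\mathcal R=AB$, where
$$A=\{\mathbb E_0[r\mid\mathcal A]:r\in\mathcal R\},\qquad B=\{r/\mathbb E_0[r\mid\mathcal A]:r\in\mathcal R\}.$$
Both sets contain $1$, so Theorem 4.2(iii) gives (1).

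Conversely, (1) implies $\mathbb E_0[r\mid\mathcal A]=r_I$. The recombination of $r'$ and $r$ is then $r'_Ir_{I^c}$, which lies in $\mathcal R$.

**(ii)** By the tower property, if (1) holds for $\mathcal A$, it holds for $\mathcal A_I$. For $a\in\mathcal R_I$ and $b\in\mathcal R_{I^c}$, the marginal of $abP_0$ on $\mathcal A_I$ has ratio $a\,\mathbb E_0[b\mid\mathcal A_I]$. So (1) for $\mathcal A_I$ says exactly that $I$ is admissible.

If $I$ and $J$ are admissible, then $\mathbb E_0[\mathbb E_0[r\mid\mathcal A_I]\mid\mathcal A_J]=r_{I\cap J}$. Conditioning on $\mathcal A_{I\cap J}\subseteq\mathcal A_I\cap\mathcal A_J$ gives $\mathbb E_0[r\mid\mathcal A_{I\cap J}]=r_{I\cap J}$. Hence $I\cap J$ is admissible.

**(iii)** This follows from Lemma 3.3(ii) and the identity $d_{\rm TV}(ek,e'k)=d_{\rm TV}(e,e')$.

**Corollary 4.4.** A network makes $\mathcal P$ structured along each $\mathcal G_v$. Let $I_v$ be the corresponding index set. The tower property gives $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_d=[m]$. Assign $I_v\setminus I_{v-1}$ to node $v$, whose conditional ratio is $r_{I_v}/r_{I_{v-1}}$.

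If $t\in I_v$ and $s\notin I_v$, then varying $s$ preserves the marginal on $\mathcal G_v$. Since $\mathcal R_t$ is $\mathcal G_v$-measurable, $s$ does not influence $t$. ∎

## B Proofs for the Continuous Regime

### B.1 Theorem 5.1

We use von Neumann's (1950) theorem: for orthogonal projections $\Pi_1,\Pi_2$ on a Hilbert space, $(\Pi_2\Pi_1)^n$ converges strongly to the projection onto the intersection of their ranges.

Replace $S$ by its closure in $\mathcal D$. This preserves (2) and both cuts. Put $\mathcal C=\mathcal A\cap\mathcal B$.

**Step 1: Compatible conditionals can be combined.** *Let $P',P'',U\in S$. Suppose $M=fP'=gP''$, where $f$ is $\mathcal A$-measurable, $g$ is $\mathcal B$-measurable, and both are positive and finite. Then $S$ contains a measure $cM$, with $c$ being $\mathcal C$-measurable, that has the same $\mathcal C$-marginal as $U$.*

The measure $M$ may be infinite, but it is σ-finite on both $\mathcal A$ and $\mathcal B$. Its conditional expectations $\Pi_{\mathcal A}$ and $\Pi_{\mathcal B}$ are orthogonal projections on $L^2(M)$ and contractions on $L^1(M)$. The intersection of their ranges in $L^2(M)$ consists of the $\mathcal C$-measurable functions in that space.

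Let $h=dU/dM$ and $T=\Pi_{\mathcal B}\Pi_{\mathcal A}$. The measure $U\triangleright_{\mathcal A}P'$ has the $\mathcal A$-marginal of $U$ and an $\mathcal A$-measurable density with respect to $M$. It therefore equals $(\Pi_{\mathcal A}h)M$. The same argument applies to $\mathcal B$ and $P''$, so
$$(T^nh)M\in S\quad\text{for all }n.$$

Let $D=\{\mathbb E_{P'}[f\mid\mathcal C]=\infty\}$. Every $\mathcal C$-measurable subset of $D$ has $M$-measure zero or infinity. So every $\mathcal C$-measurable function in $L^2(M)$ vanishes on $D$.

Suppose $D$ is not null, and choose $F\subseteq D$ with $0<M(F)<\infty$. Von Neumann's theorem gives $\int_FT^nh'\,dM\to0$ for all $h'\in L^1(M)\cap L^2(M)$. By density and $L^1$-contractivity, the same holds for $h$. This contradicts (2), so $D$ is null.

We may now divide $M$, $f$ and $g$ by $\mathbb E_{P'}[f\mid\mathcal C]$. This preserves the hypotheses and the form of the conclusion, and it makes $M$ a probability measure. Von Neumann's theorem and the same density argument then give $T^nh\to\mathbb E_M[h\mid\mathcal C]$ in $L^1(M)$. The limit is positive, so the limiting measure lies in $\mathcal D$ and hence in $S$. It has the required form and marginal.

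**Step 2: A transmitted shift can be applied to any member.** Fix $P,Q\in S$ and write
$$Q\triangleright_{\mathcal A}P=aP,\qquad a=\mathbb E_P[dQ/dP\mid\mathcal A],\qquad\varphi=\mathbb E_P[a\mid\mathcal B].$$
We claim that, for every $U\in S$, the function $\mathbb E_U[\varphi\mid\mathcal C]$ is finite and
$$\frac{\varphi}{\mathbb E_U[\varphi\mid\mathcal C]}\,U\in S.\tag{4}$$

Write $U\triangleright_{\mathcal B}P=gP\in S$, where $g$ is $\mathcal B$-measurable. Apply Step 1 to $M=a\cdot(gP)=g\cdot(aP)$. We obtain $W=cagP\in S$ with the $\mathcal C$-marginal of $U$.

On $\mathcal B$, the measure $W$ agrees with $c\varphi gP$, and hence with $c\varphi U$. Therefore $W\triangleright_{\mathcal B}U=c\varphi U\in S$. This measure has the $\mathcal C$-marginal of $U$, so $c\,\mathbb E_U[\varphi\mid\mathcal C]=1$. This proves (4).

**Step 3: Iteration.** Let $\psi=\varphi/\mathbb E_P[\varphi\mid\mathcal C]$. Applying (4) repeatedly, starting from $P$, gives
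$$U_n=\frac{\psi^n}{\mathbb E_P[\psi^n\mid\mathcal C]}\,P\in S.$$
The denominator is at least one by Jensen's inequality. Thus
$$U_n(\psi<1)\le\mathbb E_P\big[\psi^n\mathbf 1_{\{\psi<1\}}\big]\to0.$$
By (2), $\psi\ge1$ almost everywhere. Since $\mathbb E_P\psi=1$, we have $\psi=1$.

Consequently $\varphi=\mathbb E_P[\varphi\mid\mathcal C]=\mathbb E_P[dQ/dP\mid\mathcal C]$. The left side of (3) is $\varphi P$, so (3) follows. For $P,Q$ in the original family, that left side belongs to the original family. Hence $\mathcal C$ is one of its cuts. ∎

### B.2 Theorem 5.2

For measurable $f$, put $\|f\|=\mathbb E_0\min\{|f|,1\}$. This is subadditive and gives a complete metric for convergence in probability. On $\mathcal R$, the metric $\|\log r-\log r'\|$ induces the $L^1$ topology, so $\mathcal R$ is compact in it. We will use the following consequence of normalization:
$$b/a,\ b,\ ba\in\mathcal R\quad\Longrightarrow\quad a=1.\tag{5}$$
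Indeed, the nonnegative function $b(a+a^{-1}-2)$ then has expectation zero.

**Step 1: Finitely many cuts.** Let $\mathcal B_1,\dots,\mathcal B_n$ be distinct cuts. For $J\subseteq[n]$, put $\mathcal B_J=\bigcap_{i\in J}\mathcal B_i$, with $\mathcal B_\emptyset=\mathcal F$. Each is a cut by Theorem 5.1. Define the components $r^{[J]}$ of $r\in\mathcal R$ by downward recursion from
$$\mathbb E_0[r\mid\mathcal B_J]=\prod_{G\supseteq J}r^{[G]}.\tag{6}$$

Let $r''$ be the recombination with the $\mathcal B_J$-marginal of $r'$ and the conditional of $r$. For every $H\subseteq[n]$, identity (3) gives
$$\mathbb E_0[r''\mid\mathcal B_H]=\mathbb E_0[r\mid\mathcal B_H]\,\frac{\mathbb E_0[r'\mid\mathcal B_{J\cup H}]}{\mathbb E_0[r\mid\mathcal B_{J\cup H}]}.$$
Since (6) determines the components, $r''$ takes its $G$-component from $r'$ when $G\supseteq J$, and from $r$ otherwise.

Now restore the marginal of $r$ on $\mathcal B_{J\cup\{i\}}$, for each $i\notin J$ in turn. The result differs from $r$ only in its $J$-component, which is that of $r'$. Thus components can be exchanged freely among members of $\mathcal R$.

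**Step 2: Patterns.** A *pattern* is a map $\sigma$ from the set of all cuts to $\{0,1\}$. Let $\Sigma$ be the set of patterns, and let $\mathfrak B$ be the Boolean algebra of subsets of $\Sigma$ that depend on finitely many cuts.

Suppose $I\in\mathfrak B$ depends only on $\mathcal B_1,\dots,\mathcal B_n$. Let $r_I$ be the product of the $r^{[J]}$ over those $J$ that occur as $\{i:\sigma(\mathcal B_i)=1\}$ for some $\sigma\in I$. This does not depend on the list of cuts, because by (6) an additional cut splits $r^{[J]}$ into the new components indexed by $J$ and $J\cup\{n+1\}$.

Step 1 yields the following properties.

- The map $r\mapsto r_I$ is continuous, $r_\Sigma=r$, and $r_{I\cup I'}=r_Ir_{I'}$ for disjoint $I,I'$.
- For a cut $\mathcal A$, we have $\mathbb E_0[r\mid\mathcal A]=r_{\{\sigma:\sigma(\mathcal A)=1\}}$.
- For finitely many disjoint $I_l$ and any $r^l\in\mathcal R$, the product $\prod_lr^l_{I_l}$ lies in $\mathcal R$, and its $I$-part is $\prod_lr^l_{I_l\cap I}$.

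The sets $\mathcal R_I=\{r_I:r\in\mathcal R\}$ are therefore compact and increase with $I$. Define
$$\mathcal R_\sigma=\bigcap_{I\ni\sigma}\mathcal R_I.$$
Our sources will be the $\mathcal R_\sigma$ that differ from $\{1\}$.

Let $F\subseteq\Sigma$ be finite and let $a_\sigma\in\mathcal R_\sigma$. We can place the patterns of $F$ in disjoint members of $\mathfrak B$, each contained in $I$ or in its complement. This gives
$$\prod_{\sigma\in F}a_\sigma\in\mathcal R,\qquad\Big(\prod_{\sigma\in F}a_\sigma\Big)_I=\prod_{\sigma\in F\cap I}a_\sigma.\tag{7}$$

**Step 3: Convergence and injectivity.** *For each $\varepsilon>0$ there is a finite $F_\varepsilon\subseteq\Sigma$ such that every product $c$ as in (7), over a set disjoint from $F_\varepsilon$, has $\|\log c\|<\varepsilon$.*

Otherwise there are products $c_k$ over pairwise disjoint finite sets with $\|\log c_k\|\ge\varepsilon$. Pass to a subsequence with $c_k\to a\ne1$. Then $c_kc_{k+1}\in\mathcal R$ converges to $a^2$. So $1,a,a^2\in\mathcal R$, contradicting (5).

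It follows that only countably many $\mathcal R_\sigma$ are nontrivial, and that every product $r=\prod_\sigma a_\sigma$ converges unconditionally in $\mathcal R$. By continuity and (7),
$$r_I=\prod_{\sigma\in I}a_\sigma.\tag{8}$$
If $I$ contains $\sigma$ and avoids $F_\varepsilon\setminus\{\sigma\}$, then $\|\log r_I-\log a_\sigma\|\le\varepsilon$. Hence $r$ determines every $a_\sigma$.

**Step 4: Every ratio is such a product.** Fix $r\in\mathcal R$ and define
$$\nu(I)=\sup_{J\in\mathfrak B,\ J\subseteq I}\|\log r_J\|.$$
This is monotone and subadditive. So $\nu(I\triangle I')$ is a pseudometric on $\mathfrak B$ for which the Boolean operations are uniformly continuous.

We show that it is totally bounded. Given a sequence $I_n$, pass to a subsequence with $r_{I_n}\to b$. Suppose this subsequence is not Cauchy for $\nu$. Then there are $n_k,n'_k\to\infty$ and $J_k\subseteq I_{n_k}\setminus I_{n'_k}$ with $\|\log r_{J_k}\|$ bounded away from zero. Along a further subsequence, $r_{J_k}\to a\ne1$. But then
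$$r_{I_{n_k}\setminus J_k}\to b/a,\qquad r_{I_{n'_k}\cup J_k}\to ba,$$
which contradicts (5).

The metric completion of $\mathfrak B$ is thus a compact Boolean ring. Kaplansky (1947) proved that a compact Hausdorff semisimple ring is topologically isomorphic to a product of finite simple rings. Boolean rings are semisimple, and the only simple one has two elements. The completion is therefore $\{0,1\}^\Gamma$, where $\Gamma$ is at most countable by metrizability.

Each coordinate $t\in\Gamma$ gives a Boolean homomorphism $\mathfrak B\to\{0,1\}$, which is evaluation at a pattern $\sigma_t$. These patterns are distinct because the image of $\mathfrak B$ is dense.

Since $\|\log r_I-\log r_{I'}\|\le2\nu(I\triangle I')$, the map $I\mapsto\log r_I$ extends to a continuous map $\Lambda$ on $\{0,1\}^\Gamma$. By continuity, $\Lambda$ is additive on disjoint sets. Finite subsets increasing to $\Gamma$ converge to $\Gamma$ in the product topology, so
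$$\log r=\sum_{t\in\Gamma}\Lambda(\{t\}).$$

Finally, let $I\ni\sigma_t$, and choose $J_n\in\mathfrak B$ converging to $\{t\}$. Then $J_n\cap I\to\{t\}$, so $\exp\Lambda(\{t\})=\lim r_{J_n\cap I}\in\mathcal R_I$. Hence $\exp\Lambda(\{t\})\in\mathcal R_{\sigma_t}$, which completes the proof of (i).

Property (ii) is (8) with $I=\{\sigma:\sigma(\mathcal A)=1\}$. Property (iii) holds because distinct patterns differ at some cut.

**Step 5: Uniqueness.** Call $r\in\mathcal R\setminus\{1\}$ *pure* if $\mathbb E_0[r\mid\mathcal A]\in\{1,r\}$ for every cut $\mathcal A$. In any collection satisfying (i)–(iii), the pure ratios are exactly those with one nontrivial coordinate. Two pure ratios lie in the same source exactly when they are retained by the same cuts. This describes the sources in terms of $\mathcal R$ and its cuts alone. ∎

## C Proofs for Section 6

### C.1 Theorem 6.1

**Step 1: A rational model.** Let $(\mathbf e_P)_{P\in S}$ be the standard basis of $\mathbb R^S$. Take the quotient by the span of $\mathbf e_{P_0}$ and of the vectors $\mathbf e_P+\mathbf e_Q-\mathbf e_{P'}-\mathbf e_{Q'}$, one for each rectangle. Let $V^*$ be the image of the basis. Gaussian elimination gives rational coordinates for $V^*$ in polynomial time.

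The linear map $\mathbf e_P\mapsto\log(p/p_0)$ factors through the quotient and sends $V^*$ bijectively onto the set $V$ of Appendix A.2. Since no point of $V$ is a convex combination of the others, the same holds in $V^*$.

The two sets also satisfy the same relations $x+y=z+w$. Being a splitting depends only on relations $a+b=x+0$, so they have the same splittings. Steps 2–5 of Appendix A.2 use only convex position, and we may apply them to $V^*$.

**Step 2: The table.** A vertex $z$ lies in the smallest face containing a given set of vertices exactly when their centroid has a convex representation with positive weight on $z$. This is a linear program. Applying it to all pairs and triples finds the edges and 2-faces. We then compute the linking classes, and obtain the table $\mathcal T$ by summing along a spanning tree.

**Step 3: The atoms.** A set $J$ of columns is free exactly when $|\mathcal T|=|\mathcal T_J||\mathcal T_{C\setminus J}|$, which can be checked directly. Insert the columns one at a time, maintaining the atoms of the projected table.

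After an insertion, consider an atom $J$ that does not contain the new column. It was free before the insertion. Any previously free subset of $J$ is still free, since $\mathcal T_J$ is a factor of the new table. So $J$ was already an atom.

The new atoms are therefore the old atoms that remain free, together with one atom containing all other columns. This takes polynomially many tests and yields the primes.

**Step 4: Finite sample spaces.** Find the vertices of $\mathcal P$ by linear programming, and the rectangles by multiplication. For each of the at most $N$ sets $I\subseteq[m]$, the feature $\mathcal A_I$ is the partition into common level sets of $\mathcal R_I$. Condition (1) is checked by summing over its cells. ∎

### C.2 Proposition 6.2

By the triangle and Cauchy–Schwarz inequalities,
$$\big\|\sqrt{\hat p\hat q}-\sqrt{pq}\big\|_1\le\big\|\sqrt{\hat p}-\sqrt p\big\|_2+\big\|\sqrt{\hat q}-\sqrt q\big\|_2<\gamma/4.$$
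Each estimated value of $\rho$ thus has error less than $\gamma/2$, so the threshold separates the zero values from the rest. Theorem 6.1 then gives the grid.

For an empirical distribution on a finite set, the method of types gives
$$\mathbb P\big(\mathrm{KL}(\hat P\|P)\ge t\big)\le(n+1)^{|\Omega|}e^{-nt}$$
(Cover and Thomas, 2006, Chapter 11). We also have $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat P\|P)$. Taking $t=\gamma^2/64$ and a union bound over the $N$ members proves the claim. ∎
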